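\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\attc}{\mathsf{AttC}}
\newcommand{\SETH}{\mathsf{SETH}}
\newcommand{\OV}{\mathsf{OV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\vol}{\mathrm{vol}}

\title{The Critical Temperature of Attention in Constant Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta, Huang, Saha, Xu and Ye showed that Attention on $n$ tokens with constant head dimension $d$ takes truly subquadratic time for every polynomial entry bound $B$, that is, at any temperature. For $d\le 3$ the time is now known to be near-linear. We ask how far almost-linear time extends in higher dimension, and find that it ends at $B=n^{1/(d-\Theta(1))}$.

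We first give an algorithm with running time $(n+B^{d-1+\alpha})\cdot\polylog(nB/\eps)$ for error $\eps$ and any fixed $\alpha>0$. This is almost linear up to $B=n^{1/(d-1)}$. Our main result is that the exponent $d-1$ is optimal up to an \emph{additive} constant. For every $d\ge 11$, Attention with $B=n^{1/(d-10)}$ requires $n^{1+1/(12d)}$ time, even with constant error, unless the exponent $4/3$ for Hopcroft's problem in the plane can be improved. The proof rests on a universe reduction for Hopcroft's problem.

For a class of algorithms containing both ours and that of Gupta et al., we prove a superlinear lower bound unconditionally, already at $B=\tO(n^{1/(d-7/2)})$. Finally, under the Strong Exponential Time Hypothesis, time $n^{2-\delta}$ is necessary at $B=n^{C(\delta)/d}$, and this dependence on $d$ is best possible.
\end{abstract}

\section{Introduction}

An Attention unit takes query, key and value matrices $Q,K,V\in\R^{n\times d}$, where $n$ is the context length and $d$ is the head dimension. Each query $Q_i$ gives each key $K_j$ the \emph{score} $Q_i\cdot K_j$, and returns the average of the values weighted by the exponentials of the scores. Evaluating this directly takes quadratic time. We study the approximate problem introduced by Alman and Song \cite{AS23}, in the normalization of \cite{GHSXY25}.

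\begin{definition}[$\attc(n,d,B,\eps)$]
Given $Q,K,V\in[-B,B]^{n\times d}$, approximate within additive error $\eps$ all of the numbers
\[
O_{i,t}=\frac{\sum_j e^{Q_i\cdot K_j}V_{j,t}}{\sum_j e^{Q_i\cdot K_j}},\qquad i\in[n],\ t\in[d].
\]
\end{definition}

The entry bound encodes the temperature. Dividing the scores of vectors in $[-1,1]^d$ by a temperature $T$ is the same as scaling the vectors by $B=T^{-1/2}$.

Gupta, Huang, Saha, Xu and Ye \cite{GHSXY25} solved the problem in time $n^{2-1/d}\polylog(nB/\eps)$ for constant $d$. Huang and Chen \cite{HC26} lowered the exponent to $2-2/(\lfloor d/2\rfloor+1)$ for $d\ge2$, so that near-linear time is available at every temperature when $d\le 3$. Both exponents tend to $2$ as $d$ grows, and under the Strong Exponential Time Hypothesis ($\SETH$) they must \cite{SXY26}. In contrast, subpolynomial entries allow almost-linear time in every constant dimension, by the polynomial method or the Fast Multipole Method (see \cite[Section 1.2]{GHSXY25}). The complexity therefore changes somewhere inside the range $B=\poly(n)$, which these algorithms treat as a single regime.

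\begin{center}
\emph{Question 1: In dimension $d$, at what temperature does almost-linear time become impossible?}
\end{center}

We begin with an algorithm that stays almost linear for polynomially large entries.

\begin{theorem}\label{thm:alg}
For constants $d\ge1$ and $\alpha>0$, $\attc(n,d,B,\eps)$ can be solved in time
\[
(n+B^{d-1+\alpha})\cdot\polylog(nB/\eps).
\]
\end{theorem}

Since the second term is unnecessary for $d\le3$, one might hope to reduce it in general, say to $B^{0.99d}$. Our main result rules out even $B^{d-10}$. It is conditional on the hardness of Hopcroft's problem, which asks whether any of $N$ points in the plane lies on any of $N$ lines. The exponent of this problem has stood at $4/3$ for more than thirty years \cite{Cha93,CZ22}, and Erickson proved it optimal for partitioning algorithms \cite{Eri96}. The \emph{Hopcroft Hypothesis} (Hypothesis~\ref{hyp:hop}) says that it is optimal for all algorithms.

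\begin{theorem}[Consequence of Theorem~\ref{thm:hop}]\label{thm:main}
Assume the Hopcroft Hypothesis, and let $d\ge 11$ be constant.
\begin{enumerate}
\item For $B=n^{1/(d-10)}$, no algorithm solves $\attc(n,d,B,1/3)$ in time $O(n^{1+1/(12d)})$.
\item For $B=n^{\beta/(d-1)}$ with $1<\beta\le 12$, the problem requires time $n^{1+(\beta-1)/99-O(1/d)}$.
\end{enumerate}
\end{theorem}

Let $b_d$ be the supremum of all $b$ for which $B=n^b$ admits time $O(n^{1+\alpha})$ for every $\alpha>0$. Under the hypothesis, for $d\ge11$ and every error between $1/\poly(n)$ and $1/3$, the two theorems give
\[
\frac1{d-1}\ \le\ b_d\ \le\ \frac1{d-10}.
\]
In other words, the critical temperature is $n^{-2/(d-\Theta(1))}$. The threshold of \cite{AS23} in logarithmic dimension is known only up to an unspecified constant factor, whereas here the leading constant is determined: for large $d$, the exponent of Attention equals $1$ when $\beta\le1$ and is $1+\Theta(\beta-1)$ just above. Theorem~\ref{thm:main} also has content in explicit dimensions. For $d=128$, it places $b_d$ between $1/127$ and $1/118$.

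\paragraph{An Unconditional Lower Bound.}
Once $Q$ and $K$ are fixed, both our algorithm and that of \cite{GHSXY25} act linearly on the values. Moreover, a value reaches an output only if its score is within $\polylog(n)$ of that query's best score. We call such algorithms \emph{local} (Definition~\ref{def:local}). For them an explicit example narrows the window, with no hypothesis.

\begin{theorem}[Informal Theorem~\ref{thm:local}]\label{thm:local-inf}
For every constant $d\ge5$, local algorithms need $\Omega(n^{1+1/(2d-7)})$ operations when $B=n^{1/(d-7/2)}\polylog(n)$ and $\eps=1/3$.
\end{theorem}

\paragraph{Near-Quadratic Hardness.}
The low-dimensional lower bound in \cite{GHSXY25} is stated for $B=\poly(n)$. A direct application of the embedding in \cite{SXY26} gives entries $n^{O(d^{-1/4}\log d)}$, which is still far from the threshold above.

\begin{center}
\emph{Question 2: How small can the entries of a nearly quadratic instance be?}
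\end{center}

\begin{theorem}\label{thm:seth}
Assume $\SETH$. For every $\delta>0$ there is a $C$ such that, for every constant $d\ge C$, no algorithm solves $\attc(n,d,n^{C/d},1/3)$ in time $O(n^{2-\delta})$.
\end{theorem}

By Theorem~\ref{thm:alg}, the exponent $C/d$ cannot be replaced by $o(1/d)$. Table~\ref{tbl} collects the bounds.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{||c|c|c||}
\hline
$B$ & Upper Bound & Lower Bound\\
\hline\hline
at most $n^{1/(d-1)}$ & $n$ (Theorem~\ref{thm:alg}) & $n$\\
$n^{1/(d-10)}$ & $n^{1+9/(d-10)}$ (Theorem~\ref{thm:alg}) & $n^{1+1/(12d)}$ (Theorem~\ref{thm:main})\\
$n^{\beta/(d-1)}$, $1<\beta<2$ & $n^{\beta}$ (Theorem~\ref{thm:alg}) & $n^{1+(\beta-1)/99-O(1/d)}$ (Theorem~\ref{thm:main})\\
$n^{C(\delta)/d}$ & $n^{2-2/(\lfloor d/2\rfloor+1)}$ \cite{HC26} & $n^{2-\delta}$ (Theorem~\ref{thm:seth})\\
\hline
\end{tabular}
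\caption{Attention for large constant $d$ and $1/\poly(n)\le\eps\le1/3$. Factors $n^\alpha$ with arbitrarily small $\alpha>0$ are omitted. The middle two lower bounds assume the Hopcroft Hypothesis, and the last assumes $\SETH$.}
\label{tbl}
\end{table}

\subsection{Technical Overview}

A point $x$ and a line $y$, written as vectors in $\Z^3$, are incident exactly when the score $-(x\cdot y)^2$ is zero. This classical lifting \cite{Eri00} reduces Hopcroft's problem to Attention. However, the resulting entries are as large as the input coordinates, or larger, and they do not shrink as $d$ grows.

An instance close to the threshold has to use nearly all of its coordinates at full capacity. We use them as an \emph{address}. If a query has address $z\in[B]^a$ and a key has address $z'$, then a term $-\|z-z'\|^2$ in the score keeps different addresses apart. It costs $a+1$ coordinates of size about $B$. One Attention call can thus solve about $B^a$ unrelated small problems. Hopcroft's problem supplies such problems, because it splits into arbitrarily small pieces with no loss in the exponent $4/3$.

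\paragraph{Universe Reduction.}
The obstacle is that a small piece still has the long coordinates of the original input. Suppose a piece has $h^2$ points and $h^3$ lines, so that its share of the $N^{4/3}$ budget is $h^{10/3}$. Reducing modulo a random prime $\pi\approx h^3$ shortens the coordinates and, with good probability, gives a fixed point no false incidence. But Attention tests equations over the reals. We must guess the quotient $t$ in $x\cdot y=t\pi$, and trying all of the roughly $\pi$ quotients far exceeds the budget.

Incidence is unchanged when $x$ and $y$ are rescaled modulo $\pi$, and Minkowski's theorem gives rescalings with entries $O(\pi^{2/3})$. This leaves only $O(\pi^{1/3})\approx h$ quotients. The piece becomes an instance with about $h^3$ queries and $h^3$ keys, in nine coordinates of size about $h^4$. Since $h^3$ is polynomially smaller than $h^{10/3}$, almost-linear Attention would beat the exponent $4/3$. Using several primes at once gives the second part of Theorem~\ref{thm:main}.

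\paragraph{The Algorithm.}
Let $m=d-1$. After one coordinate is removed, the task is to apply a matrix with entries $e^{-\sigma_{ij}}$, where $\sigma_{ij}=a_i+c_j-u_i\cdot p_j\ge0$ and the vectors lie in $m$-dimensional cubes of side $W=O(B)$. We alternate two steps. First, the rows and the columns can each be compressed to about $W^m$ representatives, by grouping them into Macbeath regions of a polytope. Second, when both cubes are cut into $\lambda^m$ subcubes, only about $\lambda^m$ of the $\lambda^{2m}$ blocks contain a significant entry. Each such block compresses to size about $(W/\lambda)^m$, so every level of the recursion has total size about $W^m$.

\paragraph{Outline.}
Section~\ref{sec:prelim} states the hypotheses, Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}, and Section~\ref{sec:lb} proves the lower bounds.

\subsection{Related Work}

\paragraph{Complexity of Attention.}
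The closest works are \cite{GHSXY25,HC26,SXY26}. From Huang and Chen \cite{HC26} we take the formulation with row and column offsets, and the idea of removing a coordinate by interpolating in the temperature. Theorem~\ref{thm:seth} applies the embedding of Saha, Xu and Ye \cite{SXY26} in blocks, together with the Chinese remainder and squaring steps of \cite{Wil18,Che18}. Haverbeck et al.\ \cite{HAPTP26} study the hardness of coarse approximation beyond the Alman--Song threshold. Sui, Zhang and Tang \cite{SZT26} determine how the approximate \emph{rank} of the Attention matrix grows with the inverse temperature, and they use the same addressing scores to force full rank. Rank alone does not bound the running time: that example is close to the identity matrix.

\paragraph{Geometric Approximation.}
For the maximum in place of the softmax, bounds analogous to Theorem~\ref{thm:alg} are due to Arya, da Fonseca and Mount \cite{AFM17} and to Chan \cite{Cha17}, with accuracy parameter about $B^{-2}$. We use a data structure from \cite{AFM17} and a packing bound of the kind proved in \cite{AAFM20}. The new difficulty is that Attention must count every near-maximal key exactly once, to high precision.

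\paragraph{Hopcroft's Problem.}
Its self-reduction by cuttings and duality is standard \cite{Cha93,CZ22}. Short representatives modulo a prime go back to Thue's lemma. The example in Theorem~\ref{thm:local-inf} combines addressing with Elekes's point--line grid \cite{Ele02}, Erickson's lifting \cite{Eri00} and Nechiporuk's wire-counting argument \cite{Nec69}.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $\log$ for the natural logarithm, $\|x\|$ for the Euclidean norm, and $\|A\|_\infty$ for the largest absolute entry of a vector or matrix. We assume $B\ge1$ and $\eps<1/2$. In the proofs, constants may depend on $d$ and $\alpha$. The notation $\tO$ hides factors polylogarithmic in the instance size, the entry bound and the inverse error.

The algorithm runs on a real RAM with square roots. It only rounds numbers of polynomial magnitude, which binary search can do. The reductions use numbers of polylogarithmic length, so they apply on both the real RAM and the word RAM. Algorithms may be randomized. Taking entrywise medians of repeated runs, we may assume that every Attention call in a reduction succeeds.

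\paragraph{Fine-grained Complexity Hypotheses.}
Our main lower bound uses the following assumption.

\begin{hypothesis}[Hopcroft Hypothesis]\label{hyp:hop}
For every $\delta>0$ there is a $C$ such that no bounded-error algorithm decides in time $O(N^{4/3-\delta})$ whether there is an incidence among $N$ points and $N$ lines in the plane, given by rational numbers of $\log^C N$ bits.
\end{hypothesis}

We use $\SETH$ only through the Orthogonal Vectors problem ($\OV$), which asks whether two sets of $n$ Boolean vectors contain vectors $x$ and $y$, one from each set, with $x\cdot y=0$.

\begin{theorem}[\cite{Wil05}]\label{thm:ov}
Under $\SETH$, for every $\delta>0$ there is a $c$ such that $\OV$ in dimension $c\log_2 n$ has no $O(n^{2-\delta})$-time algorithm.
\end{theorem}

\section{Fast Attention Above the Critical Temperature}\label{sec:alg}

This section proves Theorem~\ref{thm:alg}. The cases $d\le3$ follow from \cite{GHSXY25,HC26}, so let $d\ge4$ and $m=d-1$.

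\subsection{Grouping Points in a Polytope}

For an interior point $x$ of a polytope $\Omega\subset\R^d$, let $M(x)=\{w: x+w\in\Omega,\ x-w\in\Omega\}$ be its Macbeath region, translated to the origin. If $\Omega$ is defined by affine inequalities $f\ge0$, then
\begin{equation}\label{eq:mac}
M(x)=\{w:\ |\nabla f\cdot w|\le f(x)\text{ for every defining } f\}.
\end{equation}
We need two known results.

\begin{theorem}[\cite{AFM17}]\label{thm:afm}
Fix $\alpha>0$. Given a polytope $\Omega\subset\R^d$ as an intersection of $N$ halfspaces, and $0<\xi<1/2$, one can build in time $O(N\log(1/\xi)+\xi^{-m/2-\alpha})$ a data structure with query time $O(\log(1/\xi))$ that accepts every point of $\Omega$ and rejects every point at distance more than $\xi\cdot\mathrm{diam}(\Omega)$ from $\Omega$.
\end{theorem}

\begin{theorem}[Universal barrier {\cite[Chapter 2]{NN94}}]\label{thm:barrier}
On the interior of any convex body $\Omega\subset\R^d$ there is a smooth function $\phi$ with positive definite Hessian $H$ such that, at each interior point $z$,
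(i) $z+w\in\Omega$ whenever $w^\top H(z)w\le1$, and
(ii) $\nabla\phi(z)\cdot(z'-z)\le O(d)$ for all $z'\in\Omega$.
\end{theorem}

\begin{lemma}\label{lem:group}
Let $\Omega\subseteq[-2,2]^d$ be given by $N$ halfspaces, and let $X\subset\Omega$ consist of at most $N$ points, each at distance at least $\rho$ from $\partial\Omega$, where $0<\rho\le1/2$. In time $(N+\rho^{-m/2-\alpha})\polylog(N/\rho)$ we can partition $X$ into $O(\rho^{-m/2})$ classes so that $x'-x\in\frac14M(x)$ whenever $x$ and $x'$ are in the same class.
\end{lemma}

\begin{proof}
\emph{Approximating the regions.}
Build the structure of Theorem~\ref{thm:afm} with $\xi=\rho/(4\sqrt d)$. For $x\in X$, call $w$ accepted if both $x\pm w$ are accepted. Every $w\in M(x)$ is accepted. If $w$ is accepted, then $x\pm w=y_\pm+e_\pm$ with $y_\pm\in\Omega$ and $\|e_\pm\|\le\rho$. Then $x\pm w/2$ is the midpoint of $y_\pm$ and $x+e_\pm\in\Omega$, so $w\in2M(x)$.

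Start with the matrix $G=\rho I$. As long as $Gz$ is accepted for some $z\in\frac1{2d}\Z^d$ with $2\le\|z\|_\infty\le4$, choose $t$ with $|z_t|\ge2$ and replace column $t$ of $G$ by $Gz$. The columns stay in $2M(x)$ and $|\det G|$ at least doubles, so there are $O(\log(1/\rho))$ replacements.

At the end, $M(x)\subseteq G[-6,6]^d$. Otherwise $Gz_0\in M(x)$ for some $z_0$ with $\|z_0\|_\infty=6$. By convexity, $M(x)$ then contains $G(z_0/2+e)$ whenever $\|e\|_1\le1/4$, and rounding $z_0/2$ to $\frac1{2d}\Z^d$ allows another replacement. Also $G[-1,1]^d\subseteq 2d\,M(x)$.

\emph{Assigning labels.}
Call $\Lambda U$ a \emph{frame} if $\Lambda$ is diagonal with integer powers of two on the diagonal, and $U$ is an upper triangular integer matrix with unit diagonal. Multiplying $G$ on the right by an orthogonal matrix makes it upper triangular with positive diagonal. Choose $\Lambda$ so that the diagonal of $\Lambda^{-1}G$ lies in $[1,2)$. Subtracting integer multiples of lower rows from higher rows then moves all entries above the diagonal into $[0,2)$. This gives a frame $T_x$ for which $T_x^{-1}G$ and its inverse have norm $O(1)$. Hence, for a constant $\kappa=\kappa(d)$,
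\begin{equation}\label{eq:frame}
\kappa^{-1}T_x[-1,1]^d\subseteq M(x)\subseteq\kappa\, T_x[-1,1]^d .
\end{equation}
Give $x$ the label $(T_x,\lfloor4\kappa T_x^{-1}x\rfloor)$, and form the classes by sorting the labels. By \eqref{eq:frame}, points with equal labels satisfy $x'-x\in\frac14M(x)$.

\emph{Counting labels.}
Let $Y\subseteq X$ be maximal such that the bodies $y+\frac1{10}M(y)$, $y\in Y$, are disjoint. For each $x\in X$, the body $x+\frac1{10}M(x)$ meets the body of some $y\in Y$. By \eqref{eq:mac}, $9/11\le f(x)/f(y)\le11/9$ for each defining $f$. Consequently $x-y\in M(x)$ and $\frac12M(y)\subseteq M(x)\subseteq2M(y)$.

By \eqref{eq:frame}, the triangular matrix $T_y^{-1}T_x=U_y^{-1}(\Lambda_y^{-1}\Lambda_x)U_x$ and its inverse have norm $O(1)$. Its diagonal $\Lambda_y^{-1}\Lambda_x$ therefore consists of powers of two in $[2^{-c},2^c]$, for a constant integer $c$. All its entries are thus bounded elements of $2^{-c}\Z$. So, given $y$, there are $O(1)$ choices for $T_x$. As $T_x^{-1}(x-y)$ is bounded, there are $O(1)$ choices for the label of $x$. It remains to show $|Y|=O(\rho^{-m/2})$.

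Let $Y_r$ consist of the points of $Y$ whose distance from $\partial\Omega$ lies in $[r,2r)$. Let $\Sigma_r$ be the set of points of $\Omega$ whose distance from $\partial\Omega$ lies in $[r/2,3r]$. It has volume $O(r)$. For $y\in Y_r$ and $z\in y+\frac1{10}M(y)$, \eqref{eq:mac} gives $z\in\Sigma_r$ and $M(z)\subseteq2M(y)$. By Theorem~\ref{thm:barrier}(i), $\sqrt{\det H(z)}$ is then at least a constant times $1/\vol(M(y))$. So each of the disjoint bodies contributes at least a positive constant to $\int_{\Sigma_r}\sqrt{\det H}$. The map $\nabla\phi$ is injective with Jacobian $H$, and by (ii) it sends $\Sigma_r$ into a ball of radius $O(1/r)$. Cauchy--Schwarz now gives
\[
|Y_r|\le O(1)\Big(\vol(\Sigma_r)\int_{\Sigma_r}\det H\Big)^{1/2}=O\big((r\cdot r^{-d})^{1/2}\big)=O(r^{-m/2}).
\]
Summing over $r=\rho,2\rho,4\rho,\dots$ finishes the proof.
\end{proof}

\subsection{Algorithm for Attention}

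\begin{definition}
A \emph{slack instance} of width $W\ge1$ has rows $(u_i,a_i)$ and columns $(p_j,c_j)$ in $\R^m\times\R$. The $u_i$ lie in an axis-parallel cube of side $W$, the $p_j$ lie in another, and
\[
\sigma_{ij}:=a_i+c_j-u_i\cdot p_j\ge0\quad\text{for all }i,j.
\]
Its matrix is $E=(e^{-\sigma_{ij}})$, and its size $N$ is the total number of rows and columns.
\end{definition}

The definition is symmetric in rows and columns, and is inherited by submatrices. A translation of either cube can be absorbed into the offsets $a_i,c_j$.

\paragraph{Step 1: Compressing the Columns.}

\begin{lemma}\label{lem:compress}
Given a slack instance and $0<\eta<1/2$, in time $\tO(N+W^{m+\alpha})$ we can find a set $J$ of $\tO(W^m)$ columns and a matrix $Z$ such that $\|E-E_{*,J}Z\|_\infty\le\eta$. Each column of $Z$ has $\polylog(1/\eta)$ nonzero entries, all in $[-2,2]$. If $Z_{j',j}\ne0$, then $1+\sigma_{ij}\le\frac54(1+\sigma_{ij'})$ for every $i$.
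\end{lemma}

\begin{proof}
Translate both cubes to $[0,W]^m$, and shift the offsets so that $\min_i a_i=0$. Then all $c_j\ge0$. Put $F=mW^2+\log(1/\eta)$. A column with $c_j>F$ has all entries below $\eta$, and we let the corresponding column of $Z$ be zero. Define
\[
\Omega=\{(p,c):\ p\in[-W,2W]^m,\ c\le2F,\ 1+a_i+c-u_i\cdot p\ge0\text{ for all }i\}.
\]
In the coordinates $(p/W,c/F)$, this polytope lies in $[-2,2]^d$. In the same coordinates, the function $1+a_i+c-u_i\cdot p$ has gradient of norm at most $2F$, and its value at column $j$ is $1+\sigma_{ij}\ge1$. Every remaining column is thus at distance at least $1/(2F)$ from the boundary. Lemma~\ref{lem:group}, with $\alpha/2$ for $\alpha$, partitions these columns into $O(F^{m/2})=\tO(W^m)$ classes. By \eqref{eq:mac}, any two columns $j,j_0$ of one class satisfy
\begin{equation}\label{eq:close}
|\sigma_{ij}-\sigma_{ij_0}|\le\tfrac14(1+\sigma_{ij_0})\quad\text{for all }i.
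\end{equation}

Fix a class, a member $j_0$ and a row $i$, and put $t=1+\sigma_{ij_0}$. In $E_{ij}=e^{1-t}e^{\sigma_{ij_0}-\sigma_{ij}}$, replace the last factor by the first $g$ terms of its Taylor series. By \eqref{eq:close}, the error is at most
\[
e^{1-t}e^{t/4}\frac{(t/4)^g}{g!}=e\cdot3^{-g}\cdot e^{-3t/4}\frac{(3t/4)^g}{g!}\le e\cdot 3^{-g}.
\]
So on this class, row $i$ is within $e\cdot3^{-g}$ of a linear function of $\psi_j\in\R^\nu$, the vector of monomials of degree less than $g$ in $(p_j,c_j)$. Here $\nu\le g^d$.

Among any $k$ vectors in $\R^\nu$ one can find, in $k\cdot\poly(\nu)$ operations, at most $\nu$ that express all the others with coefficients in $[-2,2]$. This is an approximate barycentric spanner \cite{AK08}. Apply this to the $\psi_j$ of each class, put the selected columns into $J$, and put the coefficients into $Z$. The entrywise error is at most $(1+2\nu)e\cdot3^{-g}$, which is at most $\eta$ for some $g=O(\log(1/\eta))$. The last assertion of the lemma follows from \eqref{eq:close}.
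\end{proof}

\paragraph{Step 2: Discarding Blocks.}
Cutting each cube into $\lambda^m$ equal subcubes divides $E$ into $\lambda^{2m}$ blocks. The next lemma is a discrete form of Minty's parametrization of monotone sets \cite{Min62}.

\begin{lemma}\label{lem:blocks}
Let $1\le\lambda\le W$ be an integer and let $L\ge1$. In time $O(\lambda^mN+\lambda^{2m})$ we can list $O(\lambda^mL^{m/2})$ blocks that together contain all pairs with $\sigma_{ij}\le L$.
\end{lemma}

\begin{proof}
Let $W'=W/\lambda$ and $L'=L+mW'^2$. Consider a nonempty block whose subcubes have lowest corners $u^0,p^0$. Within it, put
\[
\hat\sigma_{ij}=(a_i-u_i\cdot p^0)+(c_j-u^0\cdot p_j)+u^0\cdot p^0=\sigma_{ij}+(u_i-u^0)\cdot(p_j-p^0).
\]
Then $\sigma_{ij}\le\hat\sigma_{ij}\le\sigma_{ij}+mW'^2$. We find $\min\hat\sigma_{ij}$ by minimizing over $i$ and $j$ separately, and list the block if this minimum is at most $L'$. An unlisted block has all $\sigma_{ij}>L$. A listed block contains a \emph{witness} $(i,j)$ with $\sigma_{ij}\le L'$.

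Take two listed blocks with the same sum $u^0+p^0$, and with witnesses $(i,j)$ and $(i',j')$. Put $u=u_i-u_{i'}$ and $p=p_j-p_{j'}$. Then $\|u+p\|_\infty\le2W'$, and
\[
u\cdot p=\sigma_{ij'}+\sigma_{i'j}-\sigma_{ij}-\sigma_{i'j'}\ge-2L'.
\]
It follows that $\|u\|^2\le\|u+p\|^2+4L'=O(LW'^2)$. Each of the at most $(2\lambda)^m$ sums therefore occurs for only $O(L^{m/2})$ listed blocks.
\end{proof}

\paragraph{Step 3: Recursion.}

\begin{lemma}\label{lem:rec}
Given a slack instance, $0<\eta<1/2$ and a vector $v$, we can compute $\hat Ev$ in time $\tO(N+W^{m+\alpha})$, where $\hat E$ does not depend on $v$ and $\|\hat E-E\|_\infty\le\eta$.
\end{lemma}

\begin{proof}
Let $k=\lceil m/\alpha\rceil$ and $\lambda=\lceil W^{1/k}\rceil$. Enlarging $W$ by a constant factor, assume $W=\lambda^k$. The same $\lambda$ is used in all recursive calls.

Compress the columns with error $\eta/3$, and let $\nu_1\ge1$ bound the $\ell_1$ norms of the columns of $Z$. Then compress the rows of $E_{*,J}$ with error $\eta/(3\nu_1)$. This gives a matrix $Y$, whose rows have $\ell_1$ norm at most some $\nu_2\ge1$, and a submatrix $E'$ with $\tO(W^m)$ rows and columns, such that $\|E-YE'Z\|_\infty\le2\eta/3$. It suffices to apply $E'$ with entrywise error $\eta'=\eta/(3\nu_1\nu_2)$.

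Put $L=\log(1/\eta')$. If the width is $1$, evaluate $E'$ directly, using zero when $\sigma_{ij}>L$. Otherwise, recurse with error $\eta'$ on the blocks of $E'$ listed by Lemma~\ref{lem:blocks}, and replace the other blocks by zero. The blocks are disjoint, so the entrywise error is at most $\eta'$.

The depth is the constant $k$, so $L=O(\log(1/\eta))$ in every call. At depth $t\ge1$ there are $\tO(\lambda^{tm})$ calls, each of width $W_t=W/\lambda^t$ and size $\tO(\lambda^mW_t^m)$. Each spends $\tO(\lambda^mW_t^m+W_t^{m+\alpha})$ time outside its children. Including the root, the total is $\tO(N+\lambda^mW^m+W^{m+\alpha})$. Finally, $\lambda^m=W^{m/k}\le W^\alpha$.
\end{proof}

\paragraph{Step 4: Removing One Coordinate.}
The remaining step follows the temperature interpolation of \cite{HC26}.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\eta=\eps/(20nB)$. If nonnegative weights have sum at least $1/e$, changing each by at most $\eta$ changes a weighted average of $n$ numbers in $[-B,B]$ by less than $\eps$. In particular, a query with $\|Q_i\|_\infty\le\eta/(2dB)$ can be answered by the column means of $V$.

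Divide the other queries into $2d$ groups by the position and sign of a largest coordinate. For one group, after a signed permutation of the coordinates, write
\[
Q_i=\beta_i(z_i,1),\qquad K_j=(p_j,-c_j),\qquad z_i\in[-1,1]^m,\quad \eta/(2dB)<\beta_i\le B.
\]
Let $f(z)=\max_j(z\cdot p_j-c_j)$. Apply Theorem~\ref{thm:afm} to the polytope
\[
\{(z,a/B):\ z\in[-1,1]^m,\ f(z)\le a\le(d+1)B\},
\]
with $\xi$ a small constant times $B^{-2}$ and with $\alpha/2$ for $\alpha$. The polytope has diameter $O(1)$, and $f/B$ is $\sqrt m$-Lipschitz. Binary search on $a$ therefore gives numbers $a_i\in[f(z_i),f(z_i)+1/B]$, in total time $\tO(n+B^{m+\alpha})$.

Put $\mu_{ij}=a_i+c_j-z_i\cdot p_j\ge0$. The weights $e^{-\beta_i\mu_{ij}}$ in row $i$ are proportional to $e^{Q_i\cdot K_j}$, and one of them is at least $1/e$. So it suffices to apply this matrix, with entrywise error $\eta$, to the columns of $V$ and to the all-ones vector.

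Split the rows further into $\tO(1)$ groups with $\beta_i\in[\tau,3\tau/2]$ and $\tau\le B$. Let $g=\lceil\log_2(2/\eta)\rceil$, and let $\tau_1,\dots,\tau_g$ be equally spaced points spanning this interval, with Lagrange basis polynomials $P_1,\dots,P_g$. For $\beta$ in the interval and $\mu\ge0$, the interpolation remainder formula gives
\[
\Big|e^{-\beta\mu}-\sum_{r=1}^gP_r(\beta)e^{-\tau_r\mu}\Big|\le\frac{\mu^ge^{-\tau\mu}}{g!}\Big(\frac\tau2\Big)^g\le2^{-g}\le\frac\eta2,
\]
and $\sum_r|P_r(\beta)|\le g^g$. For each $r$, the numbers $\tau_r\mu_{ij}$ form a slack instance of width $3B$, with $u_i=\tau_rz_i$. Applying Lemma~\ref{lem:rec} to each with error $\eta/(2g^g)$ completes the proof.
\end{proof}

\section{Lower Bounds Below the Critical Temperature}\label{sec:lb}

\subsection{Lower Bound Near the Threshold}

\begin{theorem}[Formal Theorem~\ref{thm:main}]\label{thm:hop}
Fix integers $\ell\ge1$ and $d\ge9\ell+1$, and let $\gamma=4(d-1)-33\ell$. Under the Hopcroft Hypothesis, for no $\delta>0$ can $\attc(n,d,n^{4/\gamma},1/3)$ be solved in time
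\[
O\big(n^{1+\ell/(3\gamma)-\delta}\big).
\]
This holds even if $V$ has a single nonzero column, with entries in $\{0,1\}$.
\end{theorem}

For the first part of Theorem~\ref{thm:main}, take $\ell=1$. Then $\gamma=4d-37$, so $4/\gamma<1/(d-10)$ and $1/(3\gamma)>1/(12d)$. For the second part, take $\ell=\lfloor\frac4{33}(d-1)(1-1/\beta)\rfloor$. The condition $\beta\le12$ ensures $9\ell\le d-1$. We have $4/\gamma\le\beta/(d-1)$ and $\ell/(3\gamma)=(\beta-1)/99-O(1/d)$, with an absolute implied constant. If $\ell=0$, then $\beta-1=O(1/d)$ and the claim is trivial.

In this subsection, $N$ is the size of a Hopcroft instance with $\polylog(N)$-bit coordinates, and $\tO$ hides $\polylog(N)$ factors. After a shear, we may assume that no line is vertical. We first record the usual self-reduction, with the unbalanced sizes that we need.

\begin{lemma}\label{lem:split}
Let $1\le s\le N^{1/4}$ be an integer. With high probability, in time $\tO(N^{4/3}s^{-1/3})$ we can either find an incidence or produce $\tO(N^{4/3}s^{-10/3})$ \emph{pieces}. Each piece consists of at most $s^2$ of the points and at most $s^3$ of the lines, and every incident pair occurs in some piece.
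\end{lemma}

\begin{proof}
Consider first at most $N_1$ points, at most $N_2$ nonvertical lines, and a parameter $r$. Sample $r$ lines and build the vertical decomposition of their arrangement, together with a point location structure. It has $O(r^2)$ trapezoids, and with high probability the interior of each meets $O((N_2/r)\log N)$ lines \cite{Cla87}. We list these lines by tracing each line through the decomposition.

If a point lies on a sampled line, we stop. Otherwise assign it to the trapezoid immediately to its right. Every input line through the point meets the interior of that trapezoid. Splitting the lists of points and lines gives $\tO(r^2)$ subproblems, each with at most $\lceil N_1/r^2\rceil$ points and $\lceil N_2/r\rceil$ lines. This takes time $\tO(N_1+N_2r+r^2)$.

Now let $r=\lceil(N/s^4)^{1/3}\rceil$, so that $N\le s^4r^3\le8N$. The step above with parameter $sr$ gives $\tO(s^2r^2)$ subproblems with at most $s^2r$ points and $s^3r^2$ lines. In each, exchange points and lines by the duality $(a,b)\leftrightarrow\{y=ax-b\}$, and repeat the step with parameter $r$. We obtain $\tO(s^2r^4)$ pieces with at most $s^2$ original points and $s^3$ original lines. The total time is $\tO(s^5r^4)$, and $r^4=O(N^{4/3}s^{-16/3})$.
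\end{proof}

Represent points and lines by primitive vectors in $\Z^3$, so that incidence means $x\cdot y=0$. The next lemma shortens these vectors.

\begin{lemma}\label{lem:short}
Given a primitive $x\in\Z^3$ and a sufficiently large prime $\pi$, we can find in polynomial time a vector $\bar x\in\Z^3$ with $\|\bar x\|=O(\pi^{2/3})$ and $\bar x\equiv\theta x\pmod\pi$ for some $\theta\not\equiv0\pmod\pi$.
\end{lemma}

\begin{proof}
Since $x\not\equiv0\pmod\pi$, the lattice $\Z x+\pi\Z^3$ has determinant $\pi^2$. Lattice basis reduction \cite{LLL82} finds a nonzero vector in it of length $O(\pi^{2/3})$. This vector is shorter than $\pi$, so it is not in $\pi\Z^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hop}]
Suppose that such an algorithm exists, where without loss of generality $\delta\le\ell/(3\gamma)$. Let $h$ be the largest power of two that is at most $N^{1/(4d)}$, and set
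\[
s=h^\ell,\qquad a=d-1-9\ell,\qquad\text{so that}\quad\gamma=4a+3\ell.
\]
Apply Lemma~\ref{lem:split}, and arrange the pieces in \emph{batches} of at most $h^{4a}$. Within a batch, give each piece its own address $z\in[h^4]^a$. Since $h^{4a}s^{10/3}=h^{\gamma+\ell/3}\le N$, the number of batches is
\begin{equation}\label{eq:batches}
\tO\big(N^{4/3}h^{-\gamma-\ell/3}\big).
\end{equation}
We describe one randomized trial. It never reports a false incidence, and it finds a true one with probability $\Omega(1/\log N)$ if one exists.

\emph{Hashing.}
Choose independent uniform primes $\pi_1,\dots,\pi_\ell\in[P,2P]$, where $P=h^3\polylog(N)$. A nonzero inner product $x\cdot y$ has $\polylog(N)$ prime factors. With a large enough polylogarithmic factor in $P$, each $\pi_k$ divides it with probability at most $1/(10h^3)$. Thus, for a nonincident pair,
\begin{equation}\label{eq:false}
\Pr[\pi_k\mid x\cdot y\text{ for all }k]\le\frac1{10s^3}.
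\end{equation}
Let $x^{(k)}$ and $y^{(k)}$ be the vectors that Lemma~\ref{lem:short} gives for $\pi_k$. They have length $\tO(h^2)$. So for some $R=\tO(h)$,
\begin{equation}\label{eq:quot}
\pi_k\mid x\cdot y\quad\Longleftrightarrow\quad x^{(k)}\cdot y^{(k)}=t_k\pi_k\ \text{ for an integer }t_k\in[-R,R].
\end{equation}
Also choose $q$ uniformly from $\{1,\dots,\lceil\log_2N\rceil+1\}$, and retain each line independently with probability $2^{-q}$.

\emph{The Attention instance.}
Fix a batch. Create a key $(z',y)$ for each retained line $y$ in the piece with address $z'$. Create a query $(z,x,t)$ for each point $x$ in the piece with address $z$ and each integer vector $t\in[-R,R]^\ell$. There are at most $h^{4a}s^3=h^\gamma$ keys, and at most $h^{4a}s^2(2R+1)^\ell=\tO(h^\gamma)$ queries. We skip the batch if either set is empty. Define the nonnegative integer
\[
\Phi=\|z-z'\|^2+\sum_{k=1}^\ell\big(x^{(k)}\cdot y^{(k)}-t_k\pi_k\big)^2 .
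\]
Up to a term depending only on the query, which does not affect the softmax, $-\Phi$ equals
\[
2z\cdot z'-h^4\cdot\frac{\|z'\|^2}{h^4}+\sum_{k=1}^\ell\left(\frac{2t_k\pi_kx^{(k)}}{h^2}\cdot h^2y^{(k)}-\big(x^{(k)}\cdot y^{(k)}\big)^2\right).
\]
Each square is an inner product in the six quadratic monomials of three variables. The whole expression is therefore an inner product of a query vector and a key vector in dimension $a+1+(3+6)\ell=d$. With the factors split as displayed, every coordinate of both vectors is $\tO(h^4)$.

Multiply the query vectors by $\Gamma=\lceil\log(10n)\rceil$. Here $n=h^\gamma\polylog(N)$ is chosen large enough that there are at most $n$ queries and $n$ keys, and all entries are at most $n^{4/\gamma}$ in absolute value. Duplicate queries and keys until there are exactly $n$ of each.

Make $O(\log N)$ Attention calls. In the $b$-th call, the value of the key $(z',y)$ and of its duplicates is the $b$-th bit of the index of $y$. For each query $(z,x,t)$, round the answers to bits. If they spell the index of a line, test exactly whether $x$ lies on this line, and report an incidence if it does.

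\emph{Correctness.}
Suppose that the piece with address $z$ contains a point $x$ that lies on $j\ge1$ of its lines. With probability $\Omega(1/\log N)$ we have $2j\le2^q<4j$, and in that case exactly one of these lines is retained with constant probability. Call it $y$. Independently, by \eqref{eq:false}, with probability at least $9/10$ no nonincident line $y'$ of the piece has $\pi_k\mid x\cdot y'$ for all $k$.

Assume that both events occur. By \eqref{eq:quot}, some query $(z,x,t)$ has $\Phi=0$ at the key $(z,y)$ and its duplicates. Any key $(z',y')$ with $\Phi=0$ for this query has $z'=z$ and $\pi_k\mid x\cdot y'$ for all $k$, so $y'=y$. All other keys have $\Phi\ge1$, and their total softmax weight is at most $ne^{-\Gamma}\le1/10$. Since $1/10+1/3<1/2$, rounding recovers every bit of the index of $y$, and the incidence is reported.

\emph{Running time.}
We run $O(\log^2N)$ trials. In each, a batch costs $\tO(n^{1+\ell/(3\gamma)-\delta})=\tO(h^{\gamma+\ell/3-\gamma\delta})$, which includes the $\tO(n)$ time to build the instance and test the answers. By \eqref{eq:batches}, the total is
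\[
\tO\big(N^{4/3}h^{-\gamma\delta}\big)=\tO\big(N^{4/3-\gamma\delta/(4d)}\big).
\]
This also covers the cost $\tO(N^{4/3}h^{-\ell/3})$ of Lemma~\ref{lem:split}. The saving in the exponent does not depend on the constant $C$ in Hypothesis~\ref{hyp:hop}, so the hypothesis fails.
\end{proof}

\subsection{Unconditional Lower Bound for Local Algorithms}

\begin{definition}\label{def:local}
A \emph{linear circuit for $(Q,K)$} is a directed acyclic graph with sources $v_1,\dots,v_n$ and sinks $o_1,\dots,o_n$, in which each node other than a source computes a real linear combination of its predecessors. For every value column $v\in\{0,1\}^n$, each $o_i$ must be within $1/3$ of the Attention output. The circuit may depend arbitrarily on $Q$ and $K$. It is \emph{$\Delta$-local} if it has no path from $v_j$ to $o_i$ whenever $Q_i\cdot K_j<\max_{j'}Q_i\cdot K_{j'}-\Delta$.
\end{definition}

For $B,1/\eps\le\poly(n)$, the algorithm of \cite{GHSXY25} yields an $O(\log n)$-local circuit, since its partition trees only add up keys in the halfspace of near-maximal scores. Ours yields a $\polylog(n)$-local circuit. Indeed, each path through Lemma~\ref{lem:rec} uses an entry with $\sigma_{ij}\le L$ at width $1$, and each of the $O(1)$ compressions on the path changes $1+\sigma_{ij}$ by a factor of at most $5/4$.

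\begin{theorem}[Formal Theorem~\ref{thm:local-inf}]\label{thm:local}
Let $d\ge5$ be constant, let $\Delta\ge0$, and let $n=2h^{2d-7}$ for an integer $h\ge1$. There are $Q,K\in\R^{n\times d}$ with entries $O(n^{1/(d-7/2)}\sqrt{\Delta+\log n})$ for which every $\Delta$-local linear circuit has at least $nh/4$ edges.
\end{theorem}

\begin{proof}
Index the $n$ keys by $(z',x,y)\in[h^2]^{d-5}\times[h]\times[2h^2]$. Index $n/2$ of the queries by $(z,a,b)\in[h^2]^{d-5}\times[h]\times[h^2]$. The other queries are zero, and we delete their outputs from the circuit. Put
\[
\Phi=\|z-z'\|^2+(y-ax-b)^2,\qquad\Gamma=\Delta+\log(10n).
\]
Up to a term depending only on the query, $\Phi$ is the $d$-dimensional inner product
\[
(-2z,\ 1,\ -2a,\ a^2,\ 2ab,\ -2b)\cdot(z',\ \|z'\|^2+y^2,\ xy,\ x^2,\ x,\ y).
\]
In each coordinate, the largest query entry times the largest key entry is $O(h^4)$ in absolute value. After balancing the two sides, we realize the scores $-\Gamma\Phi$ with entries $O(h^2\sqrt\Gamma)$, as required.

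Each query has exactly $h$ \emph{matching} keys, meaning those with $\Phi=0$, and each of them has softmax weight at least $0.9/h$. Two queries share at most one matching key. By locality, only matching keys have a path to $o_i$. At least $h/2$ of them do: otherwise, on the indicator vector of the matching keys with no path, the circuit outputs $0$ while the true answer exceeds $0.45$. So there are at least $nh/4$ connected pairs $(v_j,o_i)$.

For each such pair, fix a path and take its first edge $(g,g')$ such that $g'$ reaches only one output. Either $g=v_j$ or $g$ reaches two outputs. In both cases $v_j$ is the only source that reaches $g$, because two queries share at most one matching key. The edge therefore determines the pair.
\end{proof}

\subsection{Near-Quadratic Lower Bound}

We use the following embedding of Saha, Xu and Ye.

\begin{lemma}[{\cite[Lemma 3.1]{SXY26}}]\label{lem:sxy}
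There are absolute constants $K_0,L_0,w$ with the following property. For integers $b\ge1$ and $L\ge L_0$, let $U=\lceil L^{K_0b\sqrt L}\rceil$. There are maps $f,g:\{0,1\}^b\to\{0,\dots,U\}^w$ and a set $S\subseteq\{0,\dots,U\}$ such that, for all $x,y\in(\{0,1\}^b)^L$, the sum $\sum_{i=1}^Lf(x_i)\cdot g(y_i)$ is at most $U$, and it lies in $S$ if and only if $x\cdot y=0$.
\end{lemma}

Increasing $L$ shrinks the entries only slowly. We keep $L$ fixed and spend additional dimensions on independent copies of the embedding.

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
Assume $\delta<1$, and let $c$ be given by Theorem~\ref{thm:ov} for $\delta/2$. Fix $L\ge L_0$ so large that $\kappa=K_0\sqrt L\log_2L$ satisfies $\kappa\ge4$ and $c\kappa/L\le\delta/10$. Set $C=4(wL+1)^2$. For $d\ge C$, let $k=\lfloor(d-1)/(wL+1)^2\rfloor$, so that $k\ge d/C$.

Take $b=\lceil\frac12\log_2\log_2n\rceil$, so that $\log_2^2n\le U\le\polylog(n)$. There are $(U+1)^{2w2^b}=n^{o(1)}$ candidates for $(f,g)$ in Lemma~\ref{lem:sxy}, and each can be checked in polylogarithmic time. We can thus find $f$, $g$ and $S$ in time $n^{o(1)}$.

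Given an $\OV$ instance in dimension $c\log_2n$, pad it with zeros and divide the coordinates into $k$ bundles. Each bundle has $G=\lceil c\log_2n/(kbL)\rceil$ groups of $bL$ coordinates. Choose $G$ distinct primes in $(U,2U]$. Their product is
\[
Z\le(2U)^G\le n^{\delta/(10k)+o(1)}.
\]
For a vector $x$ of the first set and a bundle $t$, let $X^{(t)}\in\{0,\dots,Z-1\}^{wL}$ be congruent, modulo the $j$-th prime, to the concatenated $f$-images of the $L$ blocks in the $j$-th group. Define $Y^{(t)}$ in the same way from $g$ and a vector $y$ of the second set. Then $x\cdot y=0$ if and only if the residue of each $X^{(t)}\cdot Y^{(t)}$ modulo each prime lies in $S$. Call a tuple $\tau\in\{0,\dots,wLZ^2\}^k$ \emph{good} if all its residues lie in $S$. The good tuples can be listed in time $n^{\delta/5+o(1)}$.

For each good $\tau$, put
\[
\Phi=\sum_{t=1}^k\big((X^{(t)},1)\cdot(Y^{(t)},-\tau_t)\big)^2,\qquad\Gamma=\lceil\log(10n)\rceil.
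\]
The score $\Gamma(1-2\Phi)$ is an inner product in dimension $k(wL+1)^2+1\le d$, with entries $O(\Gamma Z^4)\le n^{1/k}\le n^{C/d}$. Give these $n$ keys the value $1$. Add a zero key with value $0$, and a dummy query. If a query has a key with $\Phi=0$, its output is at least $10/11$. Otherwise its output is at most $ne^{-\Gamma}\le1/10$. Error $1/3$ separates the two cases.

An orthogonal pair exists exactly when $\Phi=0$ occurs for some good $\tau$. An $O(n^{2-\delta})$-time Attention algorithm would therefore solve $\OV$ in time $n^{2-4\delta/5+o(1)}$, contradicting the choice of $c$.
\end{proof}

\section{Conclusion}

Several questions remain. We place the critical exponent $b_d$ between $1/(d-1)$ and $1/(d-10)$, and at most $1/(d-7/2)$ for local algorithms. What is its exact value? Just past the threshold, the exponent of the running time grows with a slope between $1/99$ and $1$, and we do not know the true slope. Finally, $\SETH$ gives the threshold only up to an unspecified constant factor in the exponent, and our sharp bound needs the Hopcroft Hypothesis. It would be interesting to derive the leading constant from $\SETH$ alone.

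\end{document}
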